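# The Price of Ordering GPUs Before Seeing the Model in Pipelined DNN Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pipeline planner of Luo et al. first arranges the GPUs in a line, using only the network, and then partitions and replicates a DNN along that line. We ask how much training time this costs when the line is chosen as well as possible. We use their cost model with $V$ identical GPUs, and allow GPUs to stay idle. Consider networks with a fixed number $h$ of tiers, where bandwidth depends only on the tier at which two GPUs meet and cluster sizes are arbitrary. The worst-case slowdown of the best order is $\Theta(\log V/\log\log V)$ for two tiers, $2^{\Theta(\sqrt{\log V})}$ for three, and $V^{\Theta(1/\log^{(h-2)}V)}$ for $h\ge4$, where $\log^{(j)}$ is the $j$-fold logarithm. A polynomial-time planner attains these bounds for all bandwidth values and microbatch counts. The lower bounds survive even if $2^{V^{1-\varepsilon}}$ orders are prepared in advance, for any fixed $\varepsilon\in(0,1)$, whereas $h^{V-1}$ orders lose nothing. Orders that keep each server contiguous, and the recursive min-cut order of Luo et al., can lose $\Omega(\sqrt V)$ on two tiers.

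## I. Introduction

Pipeline parallelism trains a DNN by cutting it into stages and streaming microbatches through them [2], [3]. A planner chooses the cuts, the number of replicas of each stage, and the GPUs that host them. When links have unequal bandwidths, the last choice ranges over exponentially many mappings.

The SPP planner of Luo et al. [1] reduces this search in two steps. Recursive device ordering (RDO) lines up the GPUs by repeated minimum cuts, without looking at the DNN. Dynamic programming then lays the stages along the line. One order thus serves every model trained on the cluster. The guarantee stated for SPP, however, grows with the bandwidth ratio and with activation sizes. It does not tell us whether RDO could be replaced by something better, or whether ordering first is itself the obstacle.

We ask: *how well can one device order serve all models?* Three difficulties arise.

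*First*, different models need the same scarce links at different points of the pipeline, while an order puts each GPU in one place.

*Second*, a plan that follows the order may have to use fewer replicas. The bandwidth between two stages scales with the product of their replica counts, so the loss can be paid twice.

*Third*, a large server can stand in for a small one, but two irregular racks may be unable to stand in for each other.

Call the worst-case slowdown caused by an order its *price*. Our results concern identical GPUs in the cost model of [1], with idle GPUs permitted.

▷ For networks with a fixed number $h$ of tiers and one bandwidth per tier, we determine the worst-case price of the best order (Theorems 1 and 3):

| Tiers | Price |
|---|---|
| $h=2$ | $\Theta(\log V/\log\log V)$ |
| $h=3$ | $2^{\Theta(\sqrt{\log V})}$ |
| $h\ge4$ | $V^{\Theta(1/\log^{(h-2)}V)}$ |

The bounds match up to a constant factor for $h=2$, and up to a constant in the exponent for $h\ge3$. The upper bounds come from a polynomial-time planner that interleaves clusters of different shapes. They do not depend on bandwidths, layer profiles or the number of microbatches.

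▷ Interleaving is necessary. On some two-tier networks, every order that keeps servers contiguous has price $\Omega(\sqrt V)$, and so does every output of RDO (Theorem 2).

▷ Trying many orders does not change the table. It remains valid for the best of $2^{V^{1-\varepsilon}}$ orders chosen from the network alone, for any fixed $\varepsilon\in(0,1)$. In contrast, $h^{V-1}$ orders achieve price 1 (Theorems 3 and 4).

▷ With unrestricted connectivity, the worst-case price of the best single order is $\Theta(V)$, the same as training on one GPU (Theorem 5).

## II. Background and Related Work

**Pipeline Planning.** GPipe [2] introduced the synchronous schedule that we use. PipeDream [3], DAPPLE [4], Tarnawski et al. [5] and NEST [6] search over partitions and placements. NEST keeps a network level in the state of its dynamic program, as our Appendix does. The closest work is SPP [1]. For $M$ microbatches, its stated approximation ratio is $(2+\frac{4V-4}{M})(1+\Phi)$, where

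$$\Phi=\frac{\max\{p_{\max}b_{\max},d_{\max}\}}{\Gamma}\Big(\frac1{b_{\min}}-\frac1{b_{\max}}\Big).$$

Here $p_{\max}$ and $d_{\max}$ are the largest layer time and inter-layer data size, $\Gamma$ is the total layer time divided by $V$, and $b_{\min},b_{\max}$ are the extreme bandwidths. For fixed $V$, this ratio is unbounded even on two tiers.

**Partitioning Along an Order.** For processors of different speeds, chain partitioning is polynomial when the processor order is given and NP-complete when it is free [7]. Related mapping problems are hard as well [8]. Archer et al. [9] partition along an order of the model's operators. We know of no earlier analysis of the best model-independent order of the devices.

**Universal Orders and Borrowed Techniques.** Fixing an order before the input is known is the theme of universal TSP [10] and locality-sensitive orderings [11]. Those works preserve distances, whereas a pipeline also consumes capacity. We borrow evenly spaced interleaving from stride scheduling [12], and the choice of a cheapest residue class from the shifting technique [13]. Pruning isomorphic subtrees, and building tower-many trees as sets of sets, are known from logic on trees [14], [15]. All the statements we need are proved below.

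## III. System Model

Logarithms are to base 2. We write $\log^{(j)}$ and $\exp^{(j)}$ for the $j$-fold iterates of $\log x$ and $2^x$. Asymptotic constants may depend on $h$ and $\varepsilon$.

### A. DNN Model and Device Connectivity

A *job* consists of a chain of $L$ layers and a microbatch count $M$. Layer $l$ has parameter size $\alpha_l\ge0$ and computation time $p_l>0$, and exchanges $d_l\ge0$ data with layer $l+1$. Both $p_l$ and $d_l$ are per microbatch, summed over the forward and backward passes.

Any two of the $V$ GPUs have a symmetric bandwidth $b(u,v)>0$. Let $b(F)$ be the least bandwidth within a set $F$, and $b(F,F')$ the least between disjoint sets $F,F'$.

An *$h$-tier network* is given by a rooted tree whose leaves, all at depth $h$, are the GPUs, and by numbers $\beta_1\ge\dots\ge\beta_h>0$. Tree nodes are *clusters*. Those of height 1 are *servers*, and those of height 2 are *racks*. Let $\mathrm{ht}(F)$ be the least height of a cluster containing $F$. The bandwidths are $b(u,v)=\beta_{\mathrm{ht}(u,v)}$. Hence

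$$b(F)=\beta_{\mathrm{ht}(F)},\qquad b(F,F')=\beta_{\mathrm{ht}(F\cup F')},\qquad \mathrm{ht}(x_1,\dots,x_n)=\max_l \mathrm{ht}(x_l,x_{l+1}).\tag{1}$$

### B. Synchronous Pipeline with Stage Replication

A *plan* $P$ cuts the layers into consecutive stages $s_1,s_2,\dots$ and assigns them disjoint nonempty GPU sets $F_1,F_2,\dots$ of sizes $k_i$. Following [1], the stage, channel and AllReduce times are

$$\tau_i=\frac{\sum_{l\in s_i}p_l}{k_i},\qquad \eta_i=\frac{d_{\,\mathrm{last}(s_i)}}{k_ik_{i+1}\,b(F_i,F_{i+1})},\qquad A_i=\frac{2(k_i-1)}{k_i}\cdot\frac{\sum_{l\in s_i}\alpha_l}{b(F_i)},$$

with $A_i=0$ if $k_i=1$. The factor $2(k_i-1)/k_i$ lies in $[1,2)$ for a replicated stage. Stages and channels handle one microbatch at a time. A stage runs its AllReduce after its last backward computation. As in [1], memory is not modeled.

Let $T(P)$ be the shortest iteration time over all schedules, and $T^*=\min_PT(P)$. Define

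$$\Lambda=\sum_i\tau_i+\sum_i\eta_i,\quad \mathcal C=\max_i\{\tau_i,\eta_i\},\quad A=\max_iA_i,\quad U(P)=\max\{\Lambda,M\mathcal C,A\}.$$

**Lemma 1.** *$U(P)/2\le T(P)\le4U(P)$. The upper bound is met by running all forward passes, then all backward passes, then the AllReduce operations.*

*Proof.* A single microbatch needs time $\Lambda$, and some AllReduce needs $A$. One direction of the slowest stage or channel needs at least $M\mathcal C/2$. Conversely, $M$ identical microbatches traverse a line in the sum of its times plus $M-1$ times their maximum. The stated schedule therefore ends by $\Lambda+2(M-1)\mathcal C+A$. ∎

### C. The Price of a Device Order

A plan *respects* an order $\sigma$ of the GPUs if all of $F_i$ precedes all of $F_{i+1}$, for every $i$. The *price* of a family of orders on a network is

$$\sup_{\text{jobs}}\ \frac{\min\{T(P):P\text{ respects some order in the family}\}}{T^*}.$$

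Let $\Pi_h(V,K)$ be the supremum, over $h$-tier networks with $V$ GPUs, of the least price of a family of at most $K$ orders. By Lemma 1, replacing $T$ with $U$ changes a price by a factor of at most 8.

Unlike [1], we let a plan skip GPUs. No bandwidth-independent bound is possible otherwise. On servers of sizes 2 and 1, every order has a slow link between neighbors, and a job with three layers too costly to replicate can put its one heavy channel there. Our lower bounds hold under either convention, because their benchmark plans use every GPU.

## IV. Pipeline Planning Algorithms

Given an order, a plan that respects it and minimizes $U$ can be found in polynomial time (Appendix). It therefore suffices to construct an order along which every plan can be imitated. The imitation is needed only in the analysis.

### A. From GPU Sequences to Plans

A *$c$-folding* of a GPU sequence $x$ along $\sigma$ is a sequence $y$ of the same length such that:

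- $y$ is nondecreasing in $\sigma$;
- no GPU occurs in $y$ more than $c$ times;
- $\mathrm{ht}(y_l,y_{l+1})\le\mathrm{ht}(x_l,x_{l+1})$ for all $l$.

By (1), $\mathrm{ht}(y(I))\le\mathrm{ht}(x(I))$ for every interval $I$ of indices.

**Lemma 2.** *Let $y$ be nondecreasing in $\sigma$, with no GPU occurring more than $c$ times. Cut its indices into consecutive nonempty intervals $I_1,I_2,\dots$. There are nonempty sets $F'_i\subseteq y(I_i)$ such that:*

1. *either $F'_i$ entirely precedes $F'_{i+1}$, or both are the same single GPU;*
2. *$\sum_{i:F'_i=F}|I_i|\le3c|F|$ for every set $F$.*

*Proof.* If $y(I_i)$ contains at least three GPUs, delete the first and the last to get $F'_i$. The remaining GPUs occur in no other interval, and $|I_i|\le c(|F'_i|+2)\le3c|F'_i|$.

Otherwise let $F'_i$ consist of the first GPU of $y(I_i)$. The intervals that receive a given GPU $v$ in this way contain only $v$ and the next GPU occurring in $y$. Their total length is at most $2c$. Property 1 follows because $y$ is nondecreasing. ∎

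**Lemma 3.** *Let $x$ list the sets $F_1,F_2,\dots$ of a plan $P$ in turn. If $x$ has a $c$-folding along $\sigma$, then some plan $P'$ respecting $\sigma$ has $U(P')\le9c^2U(P)$.*

*Proof.* Apply Lemma 2 with $I_i$ the indices of $F_i$. Place $s_i$ on $F'_i$, and merge stages that receive the same GPU.

By property 2, each new stage takes time at most $3c\,\mathcal C$, and $|F'_i|\ge k_i/(3c)$. Each old stage's contribution to $\Lambda$ thus grows by a factor of at most $3c$. By (1), no bandwidth decreases, so each surviving channel time grows by a factor of at most $9c^2$. A replicated new stage is a single old stage with no more replicas than before, so its AllReduce is no slower. ∎

Both constructions below use the same **bundling** rule. Suppose $n$ items are cut into consecutive pieces, and call a piece *long* if it has at least $c$ items. Collect the other pieces from left to right into bundles. Close a bundle when it has at least $c$ items, when the next piece is long, or at the end.

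Each bundle has fewer than $2c$ items. A bundle with fewer than $c$ items is last or is followed by a long piece. There are therefore at most $n/c+1$ bundles.

### B. Device Ordering for Two Tiers

Let $g\ge2$ be the least integer with $g^{g^2}>V$, so $g^2=O(\log V/\log\log V)$. A server has *class* $a$ if its size lies in $[g^a,g^{a+1})$. There are at most $g^2$ classes.

List the $V_a$ GPUs of each nonempty class server by server, and give them the *positions* $0,1/V_a,\dots,(V_a-1)/V_a$. The order $\sigma$ sorts all GPUs by position, breaking ties arbitrarily.

A *window* is a half-open subinterval of $[0,1)$. A window of length $\lambda$ contains at least $\lfloor\lambda V_a\rfloor$ consecutive GPUs of class $a$. It thus contains at least $\lambda V-g^2$ GPUs in total.

Lemma 3 squares the loss, which is too much here. We avoid the square by merging stages and leaving extra replicas next to a few selected channels.

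**Lemma 4.** *For sufficiently large $V$ and every plan $P$ on a two-tier network, some plan $P'$ respecting $\sigma$ has $U(P')=O(g^2)\,U(P)$.*

*Proof.* Give each GPU of class $a$ the weight $1/V_a+g^2/V$. The total weight is at most $2g^2$.

*Step 1: merging.* A stage is *spread* if its GPUs meet two or more servers. A *run* $R$ is a maximal sequence of consecutive stages lying in one common server. Let $|R|$ be its number of GPUs and $\delta_R$ the weight of each, so that $R$ has weight $|R|\delta_R$.

A *joint* is a channel between two runs. Charge each joint the weights of both its runs, for a total of at most $4g^2$. Number the joints along the pipeline, and *select* a residue class modulo $g$ with total charge at most $4g$. Cutting at selected joints and at spread stages divides the runs into *groups* of at most $g$ runs each.

Let group $S$ have $|S|$ GPUs. Number its internal channels consecutively, and *mark* a residue class modulo $g$ over which $\sum(k_i+k_{i+1})\le2|S|/g$. Mark the selected joints too.

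Merge stages across every unmarked channel that lies inside a group and has two replicated ends. Each resulting *block* is a spread stage, an unreplicated stage, or at most $g$ replicated stages of one group.

*Step 2: tokens.* Give stage $s_i$

- $g^2k_i$ tokens if it is spread;
- $gk_i$ tokens if it is replicated, not spread, and touches a marked channel;
- $k_i$ tokens otherwise.

There are at most $g^2V$ tokens. Let $e_S$ be the largest size of a run of $S$ touching a selected joint, or 0 if there is none. The number $\ell_S$ of tokens of $S$ satisfies $\ell_S\le3|S|+2ge_S$. We choose a run $R(S)$ in $S$ as follows.

▷ **Case 1:** $ge_S\ge|S|$. Take the run $R$ attaining $e_S$. Then $\ell_S\le5g|R|$. The sum of $\ell_S\delta_R$ over these groups is at most $5g\cdot4g$.

▷ **Case 2:** $ge_S<|S|$. Then $\ell_S\le5|S|$. The runs of size at least $|S|/(2g)$ hold at least half the GPUs of $S$. Among them take $R$ with least $\delta_R$. Then $\ell_S\le10g|R|$, and $\ell_S\delta_R$ is at most 10 times the weight of $S$. The sum over these groups is at most $20g^2$.

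Altogether,

$$\ell_S\le10g\,|R(S)|,\qquad\sum_S\ell_S\,\delta_{R(S)}\le40g^2.\tag{2}$$

*Step 3: placement.* Put $c=250g^2$ and list the tokens in pipeline order. Treat each group as one piece and each token of a spread stage as its own piece. Apply the bundling rule. We allot consecutive windows to the long groups and to the stretches of bundles between them.

For a long group, let $r_S=\lfloor\ell_S/c\rfloor\ge1$, and allot a window of length $2r_S\delta_{R(S)}$. If $R(S)$ lies in class $a$, the window contains $2r_S$ consecutive GPUs of that class. Also $r_S<g^a$ by (2). These GPUs either meet at most two servers or include a whole server, so $r_S$ of them share a server. Place the group's tokens on those GPUs in order, at most $2c$ on each.

For a stretch of $z$ bundles, allot a window of length $(z+g^2)/V$. It contains at least $z$ GPUs. Place one bundle on each.

By (2), the sum of $r_S\delta_{R(S)}$ over long groups is at most $40/250$. Each term is at least $g^2/V$, so there are at most $(40/250)V/g^2+1$ stretches. There are at most $V/250+1$ bundles. The total window length is thus at most

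$$\frac{80}{250}+\Big(\frac1{250}+\frac1V\Big)+\Big(\frac{40}{250}+\frac{g^2}V\Big)\le1$$

for large $V$. The tokens now form a nondecreasing GPU sequence with at most $500g^2$ tokens per GPU. Every group lies within one server.

*Step 4: cost.* Apply Lemma 2 with one interval per block, and merge blocks that receive the same GPU. Each new stage has at most $1500g^2$ tokens per replica, so it takes time at most $1500g^2\mathcal C$.

Let $k'_i$ be the number of replicas now serving $s_i$. Then $k_i/k'_i\le1500g^2$ always, which bounds the growth of each stage's contribution to $\Lambda$. Moreover, $k_i/k'_i\le1500g$ if $s_i$ touches a marked channel, and $k_i/k'_i\le1500$ if $s_i$ is spread or unreplicated.

Every surviving channel is marked or has a spread or unreplicated end. Its bandwidth has not decreased, since consecutive stages that shared a server belong to one group. Its time therefore grows by a factor of at most $1500^2g^2$.

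Finally, a replicated new stage is a single block with at least two tokens. If it is a spread stage, its AllReduce takes at most $2A$. Otherwise it lies in one server and consists of at most $g$ formerly replicated stages, so its AllReduce takes at most $2gA$. ∎

### C. Device Ordering for Three or More Tiers

Define the *width* of a tree recursively. A leaf has width 1. The width of a cluster is the sum of the widths of its children, counting one child from each isomorphism class.

To order a tree, give its root the interval $[0,1)$. Suppose cluster $X$ has interval $J_X$. For each isomorphism class of its children, with $n$ members say, cut $J_X$ into $n$ equal half-open intervals and give one to each member. Different classes thus overlap. The position of GPU $v$ is the left endpoint of $J_v$, and $\sigma$ sorts the GPUs by position.

**Lemma 5.** *Let the tree have height $h$ and width $\omega$. Every sequence in which no GPU occurs more than $m$ times has a $2^{h+2}m\omega$-folding along $\sigma$.*

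*Proof.* Put $c=2^{h+1}m\omega$ and $\delta_v=|J_v|$. For a sequence $x$, let $\delta(x)$ be the sum of $\delta_v$ over its entries.

Call two clusters of equal height *twins* if their ancestors at every height, themselves included, have isomorphic subtrees. Two facts follow by induction from the construction.

(a) If $X'$ is a twin of $X$ and $Y$ lies below $X$, the twins of $Y$ below $X'$ tile $J_{X'}$ with intervals of length $|J_Y|$.

(b) For every cluster $Y$, $\sum_{v\in Y}\delta_v=\mathrm{width}(Y)\,|J_Y|\le\omega|J_Y|$.

Let $\gamma_j=2^{j+1}-2$. We prove the following claim by induction on $j\ge1$.

*Let $X,X'$ be twins of height $j$. Let $x$ be a sequence in $X$ with at least $c$ entries and multiplicities at most $m$. Then any window of length $\gamma_j\delta(x)/c$ inside $J_{X'}$ supports a $2c$-folding of $x$ on GPUs of $X'$ positioned in that window.*

Cut $x$ into maximal pieces lying in one child of $X$, and bundle them. There are at most $|x|/c+1\le2|x|/c$ bundles. If $j=1$, no piece is long, because $m<c$. Allot consecutive subwindows as follows.

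A bundle gets length $\min_{v\in X}\delta_v$. By (a), its subwindow contains the position of a GPU of $X'$, and the whole bundle goes on that GPU.

A long piece $x'$ in child $Y$ gets length $2\lambda$, where $\lambda=\gamma_{j-1}\delta(x')/c$. By (b), $\lambda\le\gamma_{j-1}m\omega|J_Y|/c\le|J_Y|$. The subwindow either contains a whole tile from (a) or meets at most two tiles. It therefore contains a window of length $\lambda$ inside the interval of one twin of $Y$ below $X'$. Fold $x'$ there by induction.

The total length used is at most $(2+2\gamma_{j-1})\delta(x)/c=\gamma_j\delta(x)/c$. Consecutive entries in different pieces had height $j$, and their images lie in $X'$. This proves the claim.

At the root, $\gamma_h\delta(x)/c\le\gamma_hm\omega/c\le1$, so the claim applies. A sequence with fewer than $c$ entries can be placed on a single GPU. ∎

When all clusters of each height are isomorphic, $\omega=1$ and $\sigma$ is the depth-first order. Lemmas 3 and 5 then give price $O(4^h)$. For irregular networks we first reduce the width.

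An *$m$-map* between trees sends GPUs to GPUs, is at most $m$-to-one, and never increases the height of a pair.

**Lemma 6.** *Let $h\ge3$, and let $q\ge2$ and $D$ be integers with $q^D>V$. Put $N_1=D$, $N_2=4^D$ and $N_{j+1}=(D+1)^{N_j}$ for $j\ge2$. In polynomial time one can delete GPUs so that the remaining tree has width at most $N_1\cdots N_{h-1}$ and the original tree has a $Dq^{h-1}$-map into it.*

*Proof.* Process the heights $1,\dots,h-1$ in turn. In each cluster, round the number of children in each isomorphism class down to a power of $q$. Map the deleted children isomorphically and evenly onto the retained ones. This is a $q$-map at each height.

At height 2, add one further step before continuing. A rack now has, for certain $a<D$, exactly $q^{\mu_a}$ GPUs in servers of size $q^a$, with $0\le\mu_a<D$. Delete the servers of size $q^a$ whenever some $a'>a$ has $\mu_{a'}\ge\mu_a$.

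The largest such $a'$ is retained. The deleted servers of size $q^a$ pack injectively, without being split, into the servers of size $q^{a'}$. Doing this for all deleted sizes gives a $D$-map.

Among the retained sizes, $\mu_a$ strictly decreases with $a$. The rack is therefore determined by two subsets of $\{0,\dots,D-1\}$: its values of $a$ and its values of $\mu_a$.

There are now at most $N_1$ shapes of servers and $N_2$ shapes of racks. For $2\le j\le h-2$, a cluster of height $j+1$ has one of $D+1$ possible multiplicities for each shape of child, giving at most $N_{j+1}$ shapes. A server has width 1, and passing from height $j$ to $j+1$ multiplies the largest width by at most $N_j$. ∎

### D. Complete Planning Algorithm

> **Algorithm 1: Interleaved Pipeline Planning**
>
> *Once per network:*
> 1. If $h=2$, take the order of Section IV-B.
> 2. If $h=3$, set $D=\lceil\sqrt{\log V}\rceil+1$ and $q=2^D$. If $h\ge4$, set $D=\max\{1,\lfloor\log^{(h-2)}V/(2h)\rfloor\}$ and $q=\lfloor V^{1/D}\rfloor+1$.
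> 3. If $h\ge3$, prune by Lemma 6, order the remaining tree as in Section IV-C, and append the deleted GPUs.
>
> *For each job:*
>
> 4. Find a plan that respects the order and minimizes $U$ (Appendix).
> 5. Schedule it as in Lemma 1.

For $V$ below a constant depending on $h$, any order may be used.

**Theorem 1.** *Fix $h\ge2$. On every $h$-tier network and every job, Algorithm 1 plans in polynomial time. Its iteration time exceeds $T^*$ by a factor of at most*

$$O\Big(\frac{\log V}{\log\log V}\Big)\ \ (h=2),\qquad 2^{O(\sqrt{\log V})}\ \ (h=3),\qquad V^{O(1/\log^{(h-2)}V)}\ \ (h\ge4).$$

*Proof.* For $h=2$, combine Lemmas 1 and 4.

For $h\ge3$, list the GPUs of an optimal plan stage by stage and apply the map of Lemma 6. The image has multiplicities at most $m=Dq^{h-1}$. Its folding from Lemma 5 is also a folding of the original list. By Lemmas 1 and 3, the ratio is $O((m\omega)^2)$.

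For $h=3$, we have $m\omega\le D^2\,16^D=2^{O(\sqrt{\log V})}$.

For $h\ge4$, note that $N_{j+1}\le2^{DN_j}$, and that $\exp^{(i)}(x+D)\ge2^D\exp^{(i)}(x)$ for $i\ge1$ and $x\ge0$. Induction gives $N_j\le\exp^{(j-1)}(jD)$. For large $V$, every $N_j$ with $j<h$ is therefore at most

$$\exp^{(h-2)}\big(\tfrac12\log^{(h-2)}V\big)\le2^{\sqrt{\log V}}.$$

Thus both $m$ and $\omega$ are $V^{O(1/D)}$. ∎

If the actual bandwidths lie between the tier values and $\kappa$ times those values, the guarantee worsens by a factor of at most $\kappa$.

## V. Performance Limits

We now construct worst-case instances. They bound what can be achieved along precomputed orders, regardless of computing power.

### A. Orders That Keep Servers Contiguous

**Theorem 2.** *For every $V\ge9$ there is a two-tier network on which the family of all server-contiguous orders has price at least $\sqrt V/16$. Every output of RDO on this network belongs to that family.*

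*Proof.* Take one large server with $n=2\lfloor\sqrt V\rfloor$ GPUs and $V-n$ single-GPU servers. Set $\beta_1=V^2$ and $\beta_2=1$. The job has $M=3$, no inter-layer data, and three layers with

$$p=(n/2,\ V-n,\ n/2),\qquad\alpha=(M\beta_1/2,\ 0,\ M\beta_1/2).$$

Giving each outer layer half of the large server, and the middle layer all other GPUs, yields $U=M$.

Now take a plan that respects a server-contiguous order. If its first or last stage is unreplicated, then $\mathcal C\ge n/2$. If either is spread, then $A\ge MV^2/2$. Otherwise both lie in the large server. So do all stages between them, and $\mathcal C\ge V/n$. In every case $U\ge M\sqrt V/2$, and Lemma 1 gives the bound.

RDO splits its graph along a minimum cut and orders the two sides recursively. While a single-GPU server is present, isolating it costs less than $V$, and splitting the large server costs at least $V^2$. The large server thus becomes a subproblem of its own and receives consecutive ranks. ∎

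### B. Arbitrary Orders on Tiered Networks

We first turn a GPU sequence that cannot be folded into a hard job.

**Lemma 7.** *Suppose $\beta_j>c\beta_{j+1}$ for all $j<h$. If some listing $x$ of all GPUs has no $c$-folding along any order in a family, the family has price at least $c/8$.*

*Proof.* Take $M=2V$ and $V$ layers with $p_l=1$, $d_l=b(x_l,x_{l+1})$ and $\alpha_l=2cM\beta_1$. Placing layer $l$ on $x_l$ gives $U=M$.

A plan with $U\le cM$ replicates no stage and puts at most $c$ layers on each GPU. Each of its channels takes time at most $c$. Writing $y_l$ for the GPU of layer $l$, the bandwidth gaps force $\mathrm{ht}(y_l,y_{l+1})\le\mathrm{ht}(x_l,x_{l+1})$. If the plan respected an order in the family, $y$ would be a $c$-folding along it. Apply Lemma 1. ∎

Next we count how many listings one order can fold. Fix positive integers $c$ and $t$, and put $w=2000c$ and $n=wt$. Suppose the network contains disjoint GPU sets $Z_1,\dots,Z_w$, each $Z_i$ divided into $t$ *parts* of size $z_i$. List each part in depth-first order.

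A word containing each letter $1,\dots,w$ exactly $t$ times defines a listing of the GPUs. Replace the $j$th occurrence of $i$ by the $j$th part of $Z_i$, and append any other GPUs. In a folding, a part of $Z_i$ is *faithful* if at least half its entries are sent into $Z_i$.

**Lemma 8.** *Suppose at least $n/2$ parts are faithful in every $c$-folding of every such listing. Then, for any family of at most $2^n$ orders, some listing has no $c$-folding along any of them.*

*Proof.* Fix an order and let $u_i=\lceil z_i/(2c)\rceil$. Flag every $u_i$th GPU of $Z_i$ in this order. There are at most $2ct$ flags in each $Z_i$, and at most $2cn$ overall.

A faithful part uses at least $u_i$ distinct GPUs of $Z_i$. Some flag of $Z_i$ therefore lies between its first and last images, inclusive. Choose such a flag for each of the first $n/2$ faithful parts. These flags are nondecreasing in the order, so their multiset determines the letters of those parts in sequence.

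A foldable word is thus specified by the places of these $n/2$ parts, a multiset of $n/2$ flags, and the other $n/2$ letters. The number of foldable words is at most

$$2^n\binom{2cn+n/2}{n/2}w^{n/2}\le2^n(14cw)^{n/2}.$$

There are $n!/(t!)^w\ge(w/e)^n$ words in all. One order therefore folds at most a fraction $(56e^2c/w)^{n/2}<2^{-n}$ of them. ∎

**Theorem 3.** *Fix $h\ge2$ and $\varepsilon\in(0,1)$. Uniformly for $1\le K\le2^{V^{1-\varepsilon}}$,*

$$\Pi_h(V,K)=\begin{cases}\Theta(\log V/\log\log V),&h=2,\\[2pt] 2^{\Theta(\sqrt{\log V})},&h=3,\\[2pt] V^{\Theta(1/\log^{(h-2)}V)},&h\ge4.\end{cases}$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, put $Q=4c+1$ and $\beta_j=(c+1)^{h-j}$. We build networks satisfying Lemma 8 in which $\sum_iz_i\le B$, for a bound $B$ depending only on $c$ and $h$. Each network is padded to $V$ GPUs by adding children of the root that contain one GPU each.

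▷ **Case 1: $h=2$.** A part of $Z_i$ consists of $Q^{2w-2i}$ servers of size $Q^i$. Thus $z_i=Q^{2w-i}$, and we may take $B=Q^{2w}$.

A $c$-folding sends a server of size $Q^i$ into one server of size at least $Q^i/c>Q^{i-1}$. That server belongs to some $Z_j$ with $j\ge i$. The sets with $j>i$ can receive at most

$$ct\sum_{j>i}z_j<\frac{ct\,z_i}{Q-1}=\frac{tz_i}{4}$$

entries. An unfaithful part of $Z_i$ sends more than $z_i/2$ entries there. Hence fewer than $t/2$ parts of each $Z_i$ are unfaithful.

▷ **Case 2: $h\ge3$.** Call two trees of equal height *incomparable* if neither has a $c$-map into the other. Put $n_{h-1}=w$, and $n_j=2\lceil\log n_{j+1}\rceil$ for $j=h-2,\dots,1$. We construct $n_j$ pairwise incomparable trees of each height $j=2,\dots,h-1$.

For height 2, divide $\{1,\dots,n_1\}$ into pairs and choose one number from each pair. There are $2^{n_1/2}\ge n_2$ choices. The rack for a choice has $Q^{2n_1-2i}$ servers of size $Q^i$ for each chosen $i$, and fewer than $Q^{2n_1}$ GPUs in all.

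Given two different racks, the first has a server size $Q^i$ that the second lacks. A $c$-map from the first to the second must send those $Q^{2n_1-i}$ GPUs into larger servers. The larger servers hold fewer than $Q^{2n_1-i}/(Q-1)$ GPUs, so no such map exists.

Given $n_j$ incomparable trees of height $j\le h-2$, divide them into pairs. Choose one from each pair and join the chosen trees under a new root. This gives $2^{n_j/2}\ge n_{j+1}$ trees, of which we keep $n_{j+1}$. A $c$-map between two of them would send a child that the target lacks into a single child of the target. That contradicts incomparability at height $j$.

Let $Z_i$ consist of $t$ copies of the $i$th tree of height $h-1$, each forming a part and a child of the root. We may take $B=Q^{2n_1}n_2\cdots n_{h-1}$.

Since parts are listed depth-first, (1) shows that a $c$-folding restricts to a $c$-map from each part into one child of the root. That child is not padding, because a part has more than $c$ GPUs. By incomparability it belongs to the same $Z_i$. Every part is therefore faithful.

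*Choice of parameters.* In Case 2, $n_1=O(\log^{(h-2)}c)$. With $\log^{(0)}c=c$, both cases give

$$\log B=O\big(\log c\cdot\log^{(h-2)}c\big).$$

Take $t=\lceil V^{1-\varepsilon}\rceil$ and the largest $c$ with $B\le V^\varepsilon/2$. Then $tB\le V$ and $K\le2^n$, so Lemmas 7 and 8 give price at least $c/8$. This choice has $c=\Omega(\log V/\log\log V)$ for $h=2$. It has $\log c=\Omega(\sqrt{\log V})$ for $h=3$, and $\log c=\Omega(\log V/\log^{(h-2)}V)$ for $h\ge4$. ∎

On two tiers the construction needs only $\beta_1/\beta_2>c$. Conversely, moving a plan onto consecutive GPUs of any order slows it by a factor of at most $\beta_1/\beta_2$. For a prescribed ratio $\rho=\beta_1/\beta_2$, the worst-case price of the best order is therefore $\Theta(\min\{\rho,\ \log V/\log\log V\})$.

### C. Exponentially Many Orders

The exponent $1-\varepsilon$ in Theorem 3 cannot be replaced by any constant larger than 1.

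**Theorem 4.** *$\Pi_h(V,h^{V-1})=1$.*

*Proof.* The *pattern* of an order is the sequence of heights of its $V-1$ consecutive pairs. Keep one order for each pattern that occurs.

List the GPUs of an optimal plan stage by stage, followed by its idle GPUs. Transfer the plan, rank by rank, to the kept order with the same pattern. By (1), all stage, channel and AllReduce times are unchanged. ∎

### D. Arbitrary Inter-GPU Connectivity

**Theorem 5.** *On every network, every order has price at most $V$. For every $V\ge5$ there is a network, not required to be tiered, on which every order has price at least $(V-2)/8$.*

*Proof.* A single GPU needs time $M\sum_lp_l\le VT^*$.

For the lower bound, choose two GPUs $x$ and $y$. All links at $x$ have bandwidth $V^2$. The other links at $y$ have bandwidth $V$, and all remaining links have bandwidth 1. Take $M=5$ and

$$p=(1,\ V-2,\ 1),\qquad\alpha=(MV^3,\ 0,\ MV^3),\qquad d=\big((V-2)V^2,\ (V-2)V\big).$$

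Placing layer 1 on $x$, layer 3 on $y$, and layer 2 on all other GPUs gives $U=M$.

A plan with $U<(V-2)M$ must replicate layer 2 and cannot replicate the others. It therefore has three stages, with $2\le k_2\le V-2$. Its first channel needs bandwidth above $V$, and only $x$ has two such links, so layer 1 is on $x$. Its second channel needs bandwidth above 1. Apart from $x$, only $y$ has two such links to GPUs other than $x$, so layer 3 is on $y$.

An order serving this job must put $x$ before $y$. An order serving the reversed job must put $y$ before $x$. Lemma 1 completes the proof. ∎

## VI. Conclusion

On networks with a fixed number of tiers and one bandwidth per tier, a single device order gives a $V^{o(1)}$ guarantee for all models, provided GPUs may stay idle. On two tiers, interleaving servers of different sizes achieves the optimal order of growth, $\log V/\log\log V$, while recursive min-cut ordering can lose $\Omega(\sqrt V)$. With more tiers, the price reflects how many kinds of cluster can fail to substitute for one another.

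These are asymptotic worst-case results with large constants, and we report no experiments. The lower bounds do not apply to planners that choose the order after seeing the model. The constants in the exponents for $h\ge3$ remain open.

## Appendix: Partition, Replication and Mapping Along an Order

We extend the dynamic program of [1] to allow skipped GPUs on a tiered network.

A state $(l,v,r,X)$ records that layers $1,\dots,l$ are placed within the first $v$ GPUs of the order. It also records that the last stage has $r$ replicas inside a cluster $X$ of height at least 1. There is an arc to $(l',v',r',X')$ when $l'>l$ and $X'$ has at least $r'\ge1$ GPUs among ranks $v+1,\dots,v'$.

The arc is charged three times:

- the stage time of layers $l+1,\dots,l'$ on $r'$ replicas;
- their AllReduce time at the bandwidth of the tier of $X'$;
- the channel time between $r$ and $r'$ replicas at the bandwidth of the tier of the lowest common ancestor of $X$ and $X'$.

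The initial state has $l=v=0$, and its outgoing arcs carry no channel charge.

Every path to a state with $l=L$ gives a plan whose times are at most the charges. Conversely, every plan respecting the order gives a path with exact charges. By (1), it suffices to take for each stage the lowest cluster of height at least 1 containing its replicas.

The graph has polynomial size, so $\mathcal C$ and $A$ have polynomially many candidate values. For each pair of candidates, delete the arcs that exceed them and find a path minimizing the total stage and channel charge. The best resulting plan minimizes $U$.
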